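\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\J}{J}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{Non-interacting fermions near a hard wall:\\ an elementary proof of the edge kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr found that the correlation kernel of many free fermions near the wall of a $d$-dimensional box is the bulk kernel minus its mirror image. We give a short proof for every bounded box with $C^2$ boundary, at zero temperature and, in the grand-canonical ensemble, at temperatures of the order of the Fermi temperature. The convergence is uniform on bounded sets of the scaled variables, up to the wall. We obtain no rate. The proof iterates one norm inequality and then applies the maximum principle. It needs no asymptotics of special functions, no propagator and no Tauberian theorem. With one more estimate, the method also proves, at zero temperature, the crossover kernel for a potential that is smooth near the wall, and the edge limits for the repulsive potentials $x^{-\gamma}$ on the half-line with $1\le\gamma<2$ or $\gamma>2$.
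\end{abstract}

\tableofcontents

\section{Introduction and main results}

\subsection{General introduction and earlier work}

In a trapped gas of cold fermions, the exclusion principle correlates the positions of the atoms even when they do not interact. In the ground state, all correlation functions are determinants of one kernel, that of the projector onto the occupied levels. The standard example is the harmonic trap on the line. It reproduces the Gaussian Unitary Ensemble of random matrices, with the sine kernel in the bulk and the Airy kernel at the edge \cite{DLMS}.

A hard wall produces a different edge. Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr \cite{LLMS17,LLMS18} showed that its kernel is given by the method of images, in every dimension and also at positive temperature. They derive this central result of \cite{LLMS18} in two ways. The first diagonalises the spherical box, and then uses large-order asymptotics of Bessel functions, of their zeros and of spherical harmonics. The second replaces the wall by its tangent plane in the imaginary time propagator, under an inverse Laplace transform. Neither derivation estimates its errors.

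Two rigorous routes are known. The wave equation gives the image formula with remainder estimates for sufficiently smooth walls: see \cite[\S17.5]{Hor} on the diagonal and Ivrii \cite{Ivrii} off it. The shorter route, and the simplest we know of, combines the heat kernel with the Hardy--Littlewood--Karamata Tauberian theorem, as in \cite{Kac}. Deleporte and Lambert \cite[\S1.2]{DL} point out that this justifies the propagator method for smooth traps, and Frank and Larson \cite{FL} use it at boundary points for Robin conditions. For the present problem one must construct and bound the heat kernel of the box, prove its convergence up to the wall as the wall flattens, reduce to positive measures by polarisation, and undo the Laplace transform by the Tauberian theorem.

A third idea, due to Borodin and Olshanski \cite{BO}, is to take the limit of the Hamiltonian and deduce strong convergence of its spectral projector. Bornemann \cite{Bor} developed it for Sturm--Liouville operators, and Cunden, Mezzadri and O'Connell \cite{CMO} applied it to one-dimensional boxes. These works are the closest to ours. Strong convergence does not by itself control the values of the kernel. Bornemann notes that mollified delta functions and a gradient bound would close this gap, and cautions that the necessary bounds may be no simpler than the usual asymptotic analysis \cite[Remark 1.2]{Bor}.

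We follow this third idea and show that, for the hard box, each of its two steps takes one paragraph. Strong convergence comes from iterating a norm inequality. Pointwise control comes from the maximum principle, because the Laplacian maps the span of the occupied levels into itself. The whole argument deals with the projector directly, so there is no transform to construct or invert. The shape of the box enters only through the distance to the wall.

\subsection{Main results}

We use units in which $\hbar^2/2m=1$. Let $d\ge1$ and let $\cD\subset\R^d$ be a bounded domain with $C^2$ boundary, for instance a ball. Put the origin at a point of the wall $\partial\cD$. Write $u=(u_n,u_t)$, where $u_n$ is the component along the inward normal, and let $u^T=(-u_n,u_t)$ be the mirror image of $u$. All functions and kernels are extended by zero outside the region where the particles live. In particular, the limiting kernels at a wall are zero unless $u_n,v_n>0$.

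\subsubsection{Hard box potential}

Let $\phi_j$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$ in $\cD$, with eigenvalues $\epsilon_j>0$. The ground state kernel at Fermi energy $\mu$, and the grand-canonical kernel at inverse temperature $\beta$ and fugacity $\zeta$, are
\begin{equation}\label{kernels}
K_\mu(x,y)=\sum_{\epsilon_j\le\mu}\phi_j(x)\phi_j(y),\qquad
K_{\beta,\zeta}(x,y)=\sum_j\frac{\zeta}{\zeta+e^{\beta\epsilon_j}}\,\phi_j(x)\phi_j(y).
\end{equation}
Set $n_\zeta(q)=\zeta/(\zeta+e^{q^2/4\pi})$. With $r=|z|$, the two bulk kernels are
\begin{align}
K_d^{\rm b}(r)&=\int_{|p|\le1}\frac{d^dp}{(2\pi)^d}\,e^{ip\cdot z}=\frac{\J_{d/2}(r)}{(2\pi r)^{d/2}},\label{bulk0}\\
K_{d,\zeta}^{\rm b}(r)&=\int\frac{d^dp}{(2\pi)^d}\,n_\zeta(|p|)\,e^{ip\cdot z}
=\int_0^\infty n_\zeta(q)\Big(\frac q{2\pi}\Big)^{d/2}\frac{\J_{d/2-1}(qr)}{r^{d/2-1}}\,dq.\label{bulkT}
\end{align}
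We shall use only their Fourier representations.

\begin{theorem}\label{main}
The following limits hold uniformly for $u,v$ in bounded subsets of $\R^d$.

\noindent{\rm(i) Zero temperature.} As $k=\sqrt\mu\to\infty$,
\begin{equation}\label{edge0}
k^{-d}K_\mu(u/k,v/k)\longrightarrow K_d^{\rm e}(u,v)=K_d^{\rm b}(|u-v|)-K_d^{\rm b}(|u-v^T|).
\end{equation}

\noindent{\rm(ii) Finite temperature.} As $\lambda_T=\sqrt{4\pi\beta}\to0$ and $\zeta\to\zeta_0\in(0,\infty)$,
\begin{equation}\label{edgeT}
\lambda_T^{d}\,K_{\beta,\zeta}(\lambda_Tu,\lambda_Tv)\longrightarrow K_{d,\zeta_0}^{\rm b}(|u-v|)-K_{d,\zeta_0}^{\rm b}(|u-v^T|).
\end{equation}
This applies in particular if $\mu\to\infty$ with $b=\beta\mu>0$ fixed, and $\zeta$ is chosen so that the mean particle number is $N=\#\{j:\epsilon_j\le\mu\}$. Then $\zeta_0$ is determined by
\begin{equation}\label{fugacity}
-\Li_{d/2}(-\zeta_0)=\frac{b^{d/2}}{\Gamma(1+d/2)}.
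\end{equation}
If the origin is instead an interior point of $\cD$, both limits hold on $\R^d$ without the image term.
\end{theorem}

This is the hard edge result of \cite{LLMS18}, including its extension from the ball to twice continuously differentiable walls. Setting $u=v$ in \eqref{edge0} and dividing by the bulk density gives the profile $1-\Gamma(1+d/2)\,u_n^{-d/2}\J_{d/2}(2u_n)$.

\subsubsection{Non-uniform potentials}

The next two theorems treat the other edge limits at large $\mu$ found in \cite{LLMS18}. They concern zero temperature, and the proof of Theorem~\ref{main} does not depend on them. In both, $K_\mu$ is the kernel of the projector $\one(-\Delta+V\le\mu)$. Define
\begin{align}
\sigma(s,t)&=\frac{\Ai(s)\Bi(t)-\Bi(s)\Ai(t)}{\sqrt{\Ai(s)^2+\Bi(s)^2}},\nonumber\\
K_d^\ell(u,v)&=\int\frac{d^{d-1}q}{(2\pi)^{d-1}}\,e^{iq\cdot(u_t-v_t)}\int_{\ell+|q|^2}^\infty\sigma(s,s-u_n)\,\sigma(s,s-v_n)\,ds.\label{cross}
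\end{align}
For $d=1$ the variable $q$ is absent. This is the crossover kernel of \cite{LLMS18}, written with the inward normal.

\begin{theorem}\label{nonuniform}
Consider $-\Delta+V$ in $\cD$ with Dirichlet conditions. Let $\mu$ and the real potential $V$ depend on a parameter $k\to\infty$, each $V$ being bounded on $\cD$ and smooth in a fixed neighbourhood of the origin. Suppose that
\begin{equation}\label{Wk}
W_k(u)=k^{-2}\big(V(u/k)-\mu\big)\longrightarrow W(u)
\end{equation}
uniformly on bounded sets. Then $k^{-d}K_\mu(u/k,v/k)$ converges, uniformly on bounded sets, to $K_d^{\rm e}$ if $W=-1$, and to $K_d^\ell$ if $W=\ell-u_n$ with $\ell\in\R$.
\end{theorem}

By Taylor's formula, the first case occurs when $k=\sqrt{\mu-V(0)}\to\infty$ and $\sup|\nabla V|=o(k^3)$ near the origin. This is the condition $\tilde k\,w_N\gg1$ of \cite{LLMS18}, with $w_N=|\nabla V|^{-1/3}$. The second case occurs in the unit ball for $V=\mu(\varrho/r_{\rm e})^p$, where $\varrho$ is the distance to the centre and $p>0$. Here $k=(p\mu/r_{\rm e})^{1/3}$, and one lets $\mu\to\infty$, $r_{\rm e}\to1$ and $k(1-r_{\rm e})\to\ell$.

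\subsubsection{Singular potentials}

\begin{theorem}\label{singular}
Let $V(x)=g\,x^{-\gamma}$ on $x>0$, with $g>0$, and take the Dirichlet (Friedrichs) realisation of $-\partial_x^2+V$. The following limits hold as $\mu\to\infty$, uniformly on bounded sets.

\noindent{\rm(i)} If $1\le\gamma<2$ and $k=\sqrt\mu$, then $k^{-1}K_\mu(u/k,v/k)\to K_1^{\rm e}(u,v)$.

\noindent{\rm(ii)} If $\gamma>2$, $V(r_{\rm e})=\mu$ and $k=|V'(r_{\rm e})|^{1/3}$, then
\[
k^{-1}K_\mu(r_{\rm e}-u/k,\,r_{\rm e}-v/k)\longrightarrow\int_0^\infty\Ai(u+s)\Ai(v+s)\,ds.
\]
\end{theorem}

For $\gamma=2$ the Bessel kernel of \cite{LLMS18} is exact at every $\mu$, so there is no limit to justify.

Section~\ref{sec:general} gives the norm inequality. Sections~\ref{sec:zero} and~\ref{sec:T} complete the proof of Theorem~\ref{main}. The two extensions are proved in Sections~\ref{sec:nonuniform} and~\ref{sec:singular}, and Appendix~\ref{app} computes the projector behind \eqref{cross}.

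\section{Determinantal structure and convergence of projectors}\label{sec:general}

The $m$-point correlation function of the gas is $\det[K(x_i,x_j)]_{i,j\le m}$, where $K$ is the relevant kernel in \eqref{kernels} \cite{DLMS}. Our theorems therefore give the limits of all correlation functions. At zero temperature the kernel is that of a projector, and we first study it as an operator.

Let $\Omega_k$ and $\Omega$ be open subsets of $\R^d$ with $\one_{\Omega_k}\to\one_\Omega$ almost everywhere. Let $H_k$ and $H$ be self-adjoint operators in $L^2(\Omega_k)$ and $L^2(\Omega)$. We measure energies from the Fermi level, so the projectors are
\[
P_k=\one(H_k\le0),\qquad P=\one(H\le0).
\]
They act on $L^2(\R^d)$ through restriction and extension by zero. We write $\|\cdot\|$ for the $L^2$ norm.

The next lemma is a form of Rellich's classical theorem, usually proved with resolvents and polynomial approximation \cite[\S VIII.7]{RS}. We prove it directly. The idea of recognising a spectral subspace by the powers of the operator goes back to Lengyel and Stone \cite{LS}; see also \cite{Lei}.

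\begin{lemma}\label{strong}
Suppose that $0$ is not an eigenvalue of $H$, and that for each $f$ in a core of $H$ there are $f_k$ in the domain of $H_k$ with
\begin{equation}\label{graph}
f_k\to f,\qquad H_kf_k\to Hf\qquad\text{in }L^2(\R^d).
\end{equation}
Then $P_kf\to Pf$ for every $f\in L^2(\R^d)$.
\end{lemma}

\begin{proof}
Fix a real $c\neq0$. Let $\Pi_k=P_k$ if $c>0$ and $\Pi_k=\one_{\Omega_k}-P_k$ if $c<0$. Every energy $E$ selected by $\Pi_k$ satisfies $1-E/c\ge1$, so
\[
\|\Pi_kf_k\|\le\|\Pi_k(1-H_k/c)f_k\|.
\]
The seminorm $\nu(f)=\limsup_k\|\Pi_kf\|$ is at most $\|f\|$. Hence \eqref{graph} gives
\begin{equation}\label{iterate}
\nu(f)\le\nu\big((1-H/c)f\big)
\end{equation}
on the core, and by continuity on the domain of $H$. Let $f$ lie in the spectral subspace of $H$ for the open interval between $0$ and $c$. On that interval $0<1-E/c<1$, so iterating \eqref{iterate} gives
\[
\nu(f)\le\|(1-H/c)^mf\|\longrightarrow0\qquad(m\to\infty).
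\]
Thus $P_kf\to0=Pf$ if $c>0$, and $P_kf\to f=Pf$ if $c<0$. As $c$ varies, these $f$ span a dense subspace of $L^2(\Omega)$, because $0$ is not an eigenvalue. Finally, if $f$ vanishes on $\Omega$, then $\|P_kf\|\le\|\one_{\Omega_k}f\|\to0$.
\end{proof}

\section{Hard box at zero temperature}\label{sec:zero}

Let $\Omega_k=k\cD$ and $H_k=-\Delta-1$, with Dirichlet conditions. The kernel of $P_k$ is
\[
\cK_k(u,v)=k^{-d}K_{k^2}(u/k,v/k).
\]
We use two standard regularity facts for a bounded $C^2$ domain. The Dirichlet eigenfunctions are smooth inside and vanish continuously at the wall \cite[Ch.~8]{GT}. The signed distance to the wall, positive inside, is $C^2$ in a neighbourhood of the wall \cite{KP}. After dilation, the signed distance $h_k$ to $\partial\Omega_k$ therefore satisfies
\begin{equation}\label{dist}
|\nabla h_k|=1,\qquad|\nabla^2h_k|\le C/k\qquad\text{where }|h_k|\le k/C.
\end{equation}
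For the unit ball, $h_k$ is $k$ minus the distance to the centre of $\Omega_k$. Since $h_k(0)=0$ and $\nabla h_k(0)$ is the inward normal, \eqref{dist} shows that $h_k\to u_n$ in $C^2$ on bounded sets. In particular $\one_{\Omega_k}\to\one_\Omega$ almost everywhere, where $\Omega=\{u_n>0\}$.

\subsection{The projector for large $N$}\label{sec:proj}

Identify functions on $\Omega$ with functions on $\R^d$ that are odd in $u_n$, and let $H=-\Delta-1$ act on these. It is the Fourier multiplier $|p|^2-1$. So it has no eigenvalues, and the odd functions in $C_c^\infty(\R^d)$ form a core. By \eqref{bulk0}, $P$ is convolution of the odd extension with $K_d^{\rm b}$. Folding the integral onto $\Omega$ shows that its kernel is $K_d^{\rm e}$. This kernel is continuous on $\R^d\times\R^d$, since the two terms in \eqref{edge0} cancel when $u_n=0$ or $v_n=0$.

Take an odd $f\in C_c^\infty(\R^d)$ supported in $|u|\le R$, and bend it to fit the wall:
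\begin{equation}\label{bend}
f_k(u)=f\big(h_k(u),u_t\big)\quad\text{if }u\in\Omega_k,\ |u|<R+2,\qquad f_k(u)=0\quad\text{otherwise}.
\end{equation}
For large $k$, this function vanishes for $|u|\ge R+1$, is $C^2$ on $\overline{\Omega_k}$, and is zero on the wall. It thus lies in the domain of $H_k$. The chain rule and the $C^2$ convergence $h_k\to u_n$ give \eqref{graph} for the restriction of $f$ to $\Omega$. By Lemma~\ref{strong}, $P_k\to P$ strongly.

\subsection{The kernel for large $N$}

It remains to compare the kernel with its local averages. For $0<r\le1$, let $\eta_u=\one_{B(u,r)}/|B(u,r)|$ be the normalised indicator of the ball of centre $u$ and radius $r$. Bounding a spectral function through the functional $f\mapsto f(u)$ is a classical device, used with mean value formulas in \cite{Tit} and with Sobolev estimates in \cite[\S17.5]{Hor}. Here the maximum principle is enough.

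\begin{lemma}\label{average}
There is a constant $C=C(d)$ such that, for all large $k$, all $u,v\in\R^d$ and all $0<r\le1$,
\begin{equation}\label{avg}
|\cK_k(u,v)|\le C,\qquad\big|\cK_k(u,v)-\langle\eta_u,P_k\eta_v\rangle\big|\le Cr.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cF$ be the set of real $f\in\Ran P_k$ with $\|f\|\le1$, and let $M=\sup_{f\in\cF}\sup|f|$. This is finite because $P_k$ has finite rank. The occupied eigenvalues of $-\Delta$ lie in $[0,1]$, so $\Delta$, taken inside $\Omega_k$, maps $\cF$ into itself. Every $f\in\cF$ therefore satisfies
\[
|f|\le M,\qquad|\Delta f|\le M\qquad\text{in }\Omega_k.
\]

In the layer $0<h_k<1$, the function $\chi=h_k(2-h_k)$ has $\Delta\chi=-2+O(1/k)\le-1$ by \eqref{dist}. Hence $\pm f-M\chi$ is subharmonic in the layer. It is at most zero on the boundary of the layer, and so also inside. It follows that $|f|\le2M\dist(\cdot,\Omega_k^c)$ everywhere.

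If $B(u,r)\not\subset\Omega_k$, this gives $|f|\le4Mr$ on $B(u,r)$. If $B(u,r)\subset\Omega_k$, then $\pm f(x)+M|x-u|^2/2d$ is subharmonic in this ball, so its value at $u$ is at most its average. In both cases
\begin{equation}\label{key}
|f(u)-\langle\eta_u,f\rangle|\le8Mr.
\end{equation}
Take $r=1/16$ and the supremum over $f$ and $u$. This gives $M\le\|\eta_0\|+M/2$, that is, $M\le2|B(0,1/16)|^{-1/2}$.

Finally, $\Phi(u)=\cK_k(u,\cdot)\in\Ran P_k$ represents evaluation at $u$ on $\Ran P_k$. So $\|\Phi(u)\|\le M$ and $\|P_k\eta_u\|\le M$, while \eqref{key} says that $\|\Phi(u)-P_k\eta_u\|\le8Mr$. Since $\cK_k(u,v)=\langle\Phi(u),\Phi(v)\rangle$, the two quantities in \eqref{avg} are at most $M^2$ and $16M^2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By Lemma~\ref{average},
\begin{equation}\label{three}
|\cK_k(u,v)-K_d^{\rm e}(u,v)|\le Cr+\big|\langle\eta_u,(P_k-P)\eta_v\rangle\big|+\big|\langle\eta_u,P\eta_v\rangle-K_d^{\rm e}(u,v)\big|.
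\end{equation}
Let $u,v$ range over a compact set. For fixed $r$ the functions $\eta_v$ form a compact subset of $L^2$, so the middle term tends to zero uniformly as $k\to\infty$. The other two terms do not depend on $k$, and they tend to zero uniformly as $r\to0$ because $K_d^{\rm e}$ is continuous. This proves \eqref{edge0}.

If the origin is an interior point, the same proof applies with $\Omega=\R^d$, no oddness condition, and $f_k=f$.
\end{proof}

Integrating the interior limit over $\cD$, with the bound in \eqref{avg}, gives Weyl's relation between $k$ and the number of particles:
\begin{equation}\label{weyl}
k^{-d}N\longrightarrow|\cD|\,K_d^{\rm b}(0)=\frac{|\cD|}{(4\pi)^{d/2}\,\Gamma(1+d/2)}.
\end{equation}

\section{Hard box at finite temperature}\label{sec:T}

As in \cite{DLMS,LLMS18}, we write the thermal kernel as an average of ground state kernels.

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
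The kernels $\cK_k$ are bounded uniformly over all $k>0$. Indeed, Lemma~\ref{average} covers large $k$, they vanish for small $k$, and the remaining range involves only finitely many eigenfunctions.

The occupation number of the level $\epsilon_j$ is
\[
n_\zeta(\lambda_T\sqrt{\epsilon_j})=\int_0^\infty\big(-n_\zeta'(q)\big)\,\one\big(\epsilon_j\le q^2/\lambda_T^2\big)\,dq,
\qquad 0\le-n_\zeta'(q)\le\zeta q\,e^{-q^2/4\pi}.
\]
Summing over $j$ gives
\begin{equation}\label{mix}
\lambda_T^dK_{\beta,\zeta}(\lambda_Tu,\lambda_Tv)=\int_0^\infty\big(-n_\zeta'(q)\big)\,q^d\,\cK_{q/\lambda_T}(qu,qv)\,dq.
\end{equation}
The exchange of sum and integral is justified by positivity for $u=v$, and then by the Cauchy--Schwarz inequality. For each $q>0$, part (i) gives $\cK_{q/\lambda_T}(qu,qv)\to K_d^{\rm e}(qu,qv)$ uniformly on bounded sets. By dominated convergence, \eqref{mix} tends uniformly on bounded sets to
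\[
\int_0^\infty\big(-n_{\zeta_0}'(q)\big)\,q^dK_d^{\rm e}(qu,qv)\,dq.
\]
Now $q^dK_d^{\rm b}(q|z|)=(2\pi)^{-d}\int_{|p|\le q}e^{ip\cdot z}\,d^dp$. Integrating over $q$ first yields \eqref{edgeT}. The interior case is identical.

For fixed $\zeta$, integrating the interior limit over $\cD$ shows that $\lambda_T^d$ times the mean particle number tends to $|\cD|K_{d,\zeta}^{\rm b}(0)=-|\cD|\Li_{d/2}(-\zeta)$. This limit increases continuously and strictly from $0$ to $\infty$ with $\zeta$. If $b=\beta\mu$ is fixed, then $(k\lambda_T)^2=4\pi b$, and \eqref{weyl} gives $\lambda_T^dN\to|\cD|b^{d/2}/\Gamma(1+d/2)$. The mean particle number is increasing in $\zeta$, so the fugacity that makes it equal to $N$ tends to the root of \eqref{fugacity}.
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section{Non-uniform hard box potentials}\label{sec:nonuniform}

Now $H_k=-\Delta+W_k$ in $\Omega_k$, and $\cK_k$ again denotes the kernel of $P_k$. The occupied energies need not stay bounded below as $k\to\infty$, so Lemma~\ref{average} has to be replaced. We work with the vector $\Phi(u)=\cK_k(u,\cdot)$ in the real Hilbert space $\Ran P_k$. Where $W_k$ is smooth, it satisfies
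\begin{equation}\label{vector}
\Delta\Phi=(W_k+S)\Phi\quad\text{in }\Omega_k,\qquad S=-H_k|_{\Ran P_k}\ge0.
\end{equation}
Moreover $\int\eta\,\Phi=P_k\eta$ has norm at most $\|\eta\|$. The operator $S$ may be large, but its sign is favourable for the maximum principle.

\subsection{A local estimate}

The following proof adapts the reflection argument for Poisson's equation \cite[\S3.4]{GT} to vector-valued functions.

\begin{lemma}\label{local}
Let $B=B(u_0,1)$ and let $G\subset\R^d$ be open. Suppose that either $\overline B\subset G$, or the signed distance $h$ to $\partial G$ is $C^2$ in $B$ with
\begin{equation}\label{flat}
|\nabla h|=1,\qquad|\Delta h|\le1/(4d+4).
\end{equation}
Let $\Phi$ be a continuous map from $\overline B$ to a real Hilbert space, zero outside $G$ and $C^2$ in $B\cap G$. Suppose that $\Delta\Phi=(W+S)\Phi$ in $B\cap G$, where $W$ is a real function with $|W|\le A$ and $S\ge0$ is a fixed bounded operator. Suppose also that $\|\int\eta\,\Phi\|\le\|\eta\|$ for all real $\eta\in L^2(B)$. Then $\Phi$ is bounded and Lipschitz on $B(u_0,1/8)$, with constants depending only on $d$ and $A$.
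\end{lemma}

\begin{proof}
Constants $c$ and $C$ depend only on $d$ and $A$.

\emph{A barrier.} Let $h$ be any $C^2$ function satisfying \eqref{flat} in a ball $B(z,1)$, with $h(z)=0$. Let $U\subset B(z,1)\cap\{h>0\}$ be open, and let $L>0$. Suppose that $\Psi$ is continuous on $\overline U$ and $C^2$ in $U$, with
\[
\|\Psi\|\le L\ \text{ and }\ \langle\Psi,\Delta\Psi\rangle\ge-L\|\Psi\|\ \text{ in }U,\qquad\|\Psi\|\le Lh\ \text{ on }\partial U\cap B(z,1).
\]
Put $\chi=|x-z|^2+(d+1)h(3-h)$. Since $0\le h\le|x-z|\le1$ on $\overline U$, we have $\Delta\chi\le-2+3/4<-1$ in $U$ and $\|\Psi\|\le L\chi$ on $\partial U$. Where $\Psi\ne0$, we have $\Delta\|\Psi\|\ge\langle\Psi,\Delta\Psi\rangle/\|\Psi\|\ge-L$. So $\|\Psi\|-L\chi$ has no positive maximum, and
\begin{equation}\label{barrier}
\|\Psi(x)\|\le(3d+4)L\,|x-z|\qquad\text{in }U.
\end{equation}

\emph{A bound implies a Lipschitz bound.} We claim that if $\|\Phi\|\le M$ on $B(u,r)\subset B$, then
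\begin{equation}\label{lip}
\|\Phi(x)-\Phi(y)\|\le CM|x-y|/r\qquad\text{for }x,y\in B(u,r/4).
\end{equation}
Dilate $B(u,r)$ to $B(0,4)$ and normalise $M=1$. This preserves \eqref{flat}, the form of the equation and the bound on $W$.

Let $\xi\in B(0,2)\cap G$ be at distance less than $1$ from $\partial G$, and let $z$ be a nearest point of $\partial G$. Apply \eqref{barrier} to $\Psi=\Phi$ in $U=B(z,1)\cap G$, with $L=1+A$ and $h$ the signed distance. This gives
\begin{equation}\label{wall}
\|\Phi(\xi)\|\le C\dist(\xi,G^c),
\end{equation}
and the same bound is trivial at the other points of $B(0,2)$. In particular \eqref{lip} holds if $x$ or $y$ lies outside $G$.

For distinct $x,y\in B(0,1)\cap G$, let $z$ be their midpoint and $\tau$ the reflection that exchanges them. Now take $h$ to be the signed distance to the mirror, positive at $x$, and set
\[
\Psi=\Phi-\Phi\circ\tau,\qquad U=B(z,1)\cap G\cap\tau G\cap\{h>0\}.
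\]
In $U$ we have $\|\Psi\|\le2$ and $\|\Delta\Psi-S\Psi\|\le2A$, so $\langle\Psi,\Delta\Psi\rangle\ge-2A\|\Psi\|$. At a point $\xi\in\partial U\cap B(z,1)$, either $\xi=\tau\xi$ or one of $\xi,\tau\xi$ lies outside $G$. By \eqref{wall}, $\|\Psi(\xi)\|\le C|\xi-\tau\xi|=2Ch(\xi)$ in either case. Thus \eqref{barrier} at the point $x$ proves \eqref{lip}.

\emph{The bound.} Let $u$ maximise $(1-|u-u_0|)^{d/2}\|\Phi(u)\|$ over $\overline B$. We may assume that the maximum is positive. With $r=(1-|u-u_0|)/2$, we have $\|\Phi\|\le2^{d/2}\|\Phi(u)\|$ on $B(u,r)$. By \eqref{lip}, $\|\Phi-\Phi(u)\|\le\|\Phi(u)\|/2$ on a ball $B(u,cr)$. The average of $\Phi$ over this ball thus has norm at least $\|\Phi(u)\|/2$. By hypothesis its norm is at most $|B(u,cr)|^{-1/2}$. Hence the maximum is at most $C$. So $\|\Phi\|\le C$ on $B(u_0,1/2)$, and \eqref{lip} finishes the proof.
\end{proof}

\subsection{From the hard edge to the crossover kernel}

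\begin{proof}[Proof of Theorem~\ref{nonuniform}]
Let $H=-\Delta+W$ on $\{u_n>0\}$, with Dirichlet conditions. In both cases $H$ has no eigenvalues and has a core consisting of restrictions of odd functions in $C_c^\infty(\R^d)$. The projector $P$ has the continuous kernel $K_d^{\rm e}$ or $K_d^\ell$. These facts are shown in Section~\ref{sec:proj} for $W=-1$ and in Appendix~\ref{app} for $W=\ell-u_n$. By \eqref{Wk}, the functions \eqref{bend} still satisfy \eqref{graph}. So $P_k\to P$ strongly.

The eigenfunctions of $H_k$ vanish continuously at the wall and are smooth at interior points where $W_k$ is smooth \cite[Ch.~8]{GT}. By \eqref{dist} and \eqref{vector}, Lemma~\ref{local} applies with $G=\Omega_k$ on any fixed unit ball once $k$ is large, with $A$ independent of $k$. Hence $\cK_k(u,v)=\langle\Phi(u),\Phi(v)\rangle$ is Lipschitz on each bounded set, uniformly for large $k$. It therefore differs there from its average $\langle\eta_u,P_k\eta_v\rangle$ by at most $Cr$. We conclude as in \eqref{three}.
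\end{proof}

\section{Power law potentials in one dimension}\label{sec:singular}

Here the spectrum is continuous. Functions in $\Ran P_k$ lie in the domain of every power of $H_k$. They are therefore smooth in $\Omega_k$, and their derivatives are locally bounded by multiples of their $L^2$ norm. So evaluation at $u$ is again represented by a vector $\Phi(u)\in\Ran P_k$, which is smooth in $u\in\Omega_k$. It satisfies \eqref{vector} and $\int\eta\,\Phi=P_k\eta$, and the kernel of $P_k$ is $\cK_k(u,v)=\langle\Phi(u),\Phi(v)\rangle$.

\begin{proof}[Proof of Theorem~\ref{singular}]
(i) In the variable $u=kx$, we have $\Omega_k=\Omega=(0,\infty)$ and $H_k=H+gk^{\gamma-2}u^{-\gamma}$, with $H=-\partial_u^2-1$ as in Section~\ref{sec:proj}. Hardy's inequality states that $\int|f|^2u^{-2}\le4\int|f'|^2$ for $f\in H_0^1(0,\infty)$. Since $u^{-\gamma}\le1+u^{-2}$, it gives the form inequalities
\[
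H+2\le H_k+2\le(1+4gk^{\gamma-2})(H+2).
\]
Hence $(H_k+2)^{-1}\to(H+2)^{-1}$ in norm. The functions $f_k=(H_k+2)^{-1}(H+2)f$ then satisfy \eqref{graph}, and $P_k\to P$ strongly.

The potential is positive, so $\|f'\|\le\|f\|$ on $\Ran P_k$. Thus $\|\Phi(u)-\Phi(v)\|\le|u-v|^{1/2}$, with $\Phi=0$ for $u\le0$. On bounded sets \eqref{three} now holds with $C\sqrt r$ in place of $Cr$, and the claim follows.

(ii) Since $(kr_{\rm e})^3=\gamma g\,r_{\rm e}^{2-\gamma}$ and $r_{\rm e}\to0$, we have $kr_{\rm e}\to\infty$. In the variable $u=k(r_{\rm e}-x)$, the intervals $\Omega_k=(-\infty,kr_{\rm e})$ exhaust $\R$. On bounded sets,
\[
W_k(u)=k^{-2}\big(V(r_{\rm e}-u/k)-\mu\big)=u+O\big(1/(kr_{\rm e})\big).
\]
The operator $H=-\partial_u^2+u$ on $\R$ has core $C_c^\infty(\R)$ and no eigenvalues, and $\one(H\le0)$ has the Airy kernel \cite[Lemma A.7]{Bor}. Lemma~\ref{strong} applies with $f_k=f$, and Lemma~\ref{local} applies with $\overline B\subset\Omega_k$. We conclude as in \eqref{three}.
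\end{proof}

\section{Conclusion}

The image formula at a $C^2$ wall follows from two inequalities. Inequality \eqref{iterate} shows that a wave packet with energies on one side of the Fermi level stays on that side, in the limit, when it is bent to fit the wall. Inequality \eqref{key} shows that an occupied state is close to its local averages. With the local estimate of Lemma~\ref{local}, the same scheme gives the zero temperature limits for non-uniform and singular potentials.

We have not estimated the speed of convergence. For sufficiently smooth walls, remainder estimates are available from the microlocal analysis of \cite{Ivrii}. At positive temperature we have worked in the grand-canonical ensemble, as in \cite{LLMS18}, and have not addressed its equivalence with the canonical ensemble.

\appendix

\section{The linear potential in a half-space}\label{app}

Let $L=-\partial_y^2-y$ on $y>0$, with a Dirichlet condition at $0$. A potential bounded below by $-C(1+y^2)$ is in the limit point case at infinity \cite[Theorem X.8]{RS}. Hence the $H^2$ functions with bounded support that vanish at $0$ form a core for $L$. Mollifying their odd extensions shows that the restrictions of odd $C_c^\infty$ functions form a core too.

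We use the Weyl--Titchmarsh expansion theorem \cite[Ch.~9]{Tes} in the following form. Let $\varphi_E$ solve $-\varphi''-y\varphi=E\varphi$ with $\varphi_E(0)=0$ and $\varphi_E'(0)=1$. For $\operatorname{Im}E>0$, let $\psi_E$ be a nonzero square integrable solution and put $m(E)=\psi_E'(0)/\psi_E(0)$. If $m$ extends continuously to the real axis, then $f\mapsto\int f\varphi_E\,dy$ is unitary onto $L^2(\R,\pi^{-1}\operatorname{Im}m(E)\,dE)$ and turns $L$ into multiplication by $E$.

Here $\psi_E(y)=(\Bi+i\Ai)(-E-y)$. Indeed, for large $y$ this solution is asymptotic to a constant times $y^{-1/4}\exp\big(\tfrac{2i}3(y+E)^{3/2}\big)$, which is square integrable at infinity when $\operatorname{Im}E>0$. The Wronskian relation $\Ai\Bi'-\Ai'\Bi=1/\pi$ shows that $\psi_E(0)\ne0$ for real $E$. With $s=-E$, it also gives
\[
\operatorname{Im}m(E)=\frac1{\pi\big(\Ai(s)^2+\Bi(s)^2\big)},\qquad
\varphi_E(y)=-\pi\big(\Ai(s)\Bi(s-y)-\Bi(s)\Ai(s-y)\big).
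\]
Thus the functions $y\mapsto\sigma(s,s-y)$, with the measure $ds$, diagonalise $L$ with energy $-s$.

The operator $H=L+\ell-\Delta_{u_t}$ has as a core the sums of products $f(u_n)g(u_t)$ of $C_c^\infty$ functions with $f$ odd \cite[Theorem VIII.33]{RS}. After a Fourier transform in $u_t$, it becomes multiplication by $\ell+|q|^2-s$. So it has no eigenvalues, and $\one(H\le0)$ selects $s\ge\ell+|q|^2$. This is the kernel \eqref{cross}.

On $[0,\infty)$ both Airy functions are positive, $\Ai$ decreases and $\Bi$ increases. Therefore $|\sigma(s,s-y)|\le\Ai(s-y)$ for $0\le y\le s$, and \eqref{cross} converges absolutely and locally uniformly. Since $\sigma(s,s)=0$, its extension by zero is continuous.

\begin{thebibliography}{99}

\bibitem{DLMS} D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, \emph{Noninteracting fermions at finite temperature in a $d$-dimensional trap: universal correlations}, Phys. Rev. A \textbf{94}, 063622 (2016).

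\bibitem{LLMS17} B. Lacroix-A-Chez-Toine, P. Le Doussal, S. N. Majumdar and G. Schehr, \emph{Statistics of fermions in a $d$-dimensional box near a hard wall}, EPL \textbf{120}, 10006 (2017); arXiv:1706.03598.

\bibitem{LLMS18} B. Lacroix-A-Chez-Toine, P. Le Doussal, S. N. Majumdar and G. Schehr, \emph{Non-interacting fermions in hard-edge potentials}, arXiv:1806.07481 (2018).

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer (1985).

\bibitem{Ivrii} V. Ivrii, \emph{Pointwise spectral asymptotics out of the diagonal near boundary}, arXiv:2107.04807 (2021).

\bibitem{Kac} M. Kac, \emph{Can one hear the shape of a drum?}, Amer. Math. Monthly \textbf{73}, no. 4, part II, 1--23 (1966).

\bibitem{DL} A. Deleporte and G. Lambert, \emph{Universality for free fermions and the local Weyl law for semiclassical Schr\"odinger operators}, arXiv:2109.02121 (2021).

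\bibitem{FL} R. L. Frank and S. Larson, \emph{Spectral asymptotics for Robin Laplacians on Lipschitz sets}, arXiv:2410.22238 (2024).

\bibitem{BO} A. Borodin and G. Olshanski, \emph{Asymptotics of Plancherel-type random partitions}, J. Algebra \textbf{313}, 40--60 (2007).

\bibitem{Bor} F. Bornemann, \emph{On the scaling limits of determinantal point processes with kernels induced by Sturm--Liouville operators}, SIGMA \textbf{12}, 083 (2016); arXiv:1104.0153.

\bibitem{CMO} F. D. Cunden, F. Mezzadri and N. O'Connell, \emph{Free fermions and the classical compact groups}, arXiv:1705.05932 (2017).

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics}, vols. I and II, Academic Press (1980, 1975).

\bibitem{LS} B. A. Lengyel and M. H. Stone, \emph{Elementary proof of the spectral theorem}, Ann. of Math. \textbf{37}, 853--864 (1936).

\bibitem{Lei} H. Leinfelder, \emph{A geometric proof of the spectral theorem for unbounded self-adjoint operators}, Math. Ann. \textbf{242}, 85--96 (1979).

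\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer (1983).

\bibitem{KP} S. G. Krantz and H. R. Parks, \emph{Distance to $C^k$ hypersurfaces}, J. Differential Equations \textbf{40}, 116--120 (1981).

\bibitem{Tit} E. C. Titchmarsh, \emph{Eigenfunction Expansions Associated with Second-Order Differential Equations}, Part II, Clarendon Press (1958).

\bibitem{Tes} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., American Mathematical Society (2014).

\end{thebibliography}

\end{document}
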